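# LOWER BOUNDS FOR NETWORK DESIGN WITH UNRELIABLE TERMINALS

Claude

*Autonomous unpublished manuscript*

Cheriyan, Vempala and Vetta applied iterative rounding to the setpair relaxations of two problems: element connectivity, where no terminal can fail, and $k$-vertex connectivity, where every terminal can. We prove limits on improving both applications. (1) Suppose that every two terminals of an undirected graph need $k$ disjoint paths, where $k$ is part of the input, and that $q$ terminals can fail while at least one cannot. The integrality ratio of the setpair relaxation is then exactly $q+2$. For each fixed $q\ge1$, approximation within $q+1+\delta$ is NP-hard, where $\delta>0$ is an absolute constant. Both lower bounds hold even if no other vertex can fail. Thus a single unreliable vertex rules out the factor 2, unless P = NP. (2) For every $\epsilon>0$ and every sufficiently large fixed $k$, the directed and undirected $k$-vertex connectivity problems are NP-hard to approximate within $1+1/e-\epsilon$, even if the output need only have connectivity $k-\gamma\sqrt k$, where $\gamma=\gamma(\epsilon)>0$. For undirected edge connectivity, a constant loss of connectivity is known to suffice for optimal cost.

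*Mathematics Subject Classification:* 68Q17, 68W25; 05C40, 90C35

## 1. Introduction

Cheap networks that survive edge failures are much easier to design than networks that survive vertex failures. For edge failures, Jain's iterative rounding method [10] gives a 2-approximation algorithm for arbitrary pairwise requirements. Fleischer, Jain and Williamson [7] and Cheriyan, Vempala and Vetta [5] extended this guarantee to the *element connectivity* problem. There, any number of vertices may be unreliable, provided that every vertex with a requirement is reliable. Both proofs use the setpair relaxation of Frank and Jordán [8], and show that its non-zero basic solutions have an edge of value at least $\frac12$.

The other application in [5] is the *$k$-vertex connectivity problem*, which asks for a minimum-cost $k$-vertex connected spanning subgraph. Here the basic solutions met during iterative rounding can have all values $O(1/\sqrt k)$ [1]. Nevertheless, Belgi and Nutov [3] recently rounded the same relaxation within a factor of 23, and within 12 for directed graphs.

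We ask how far these two applications can be pushed. Does the factor 2 survive if a few terminals are unreliable? And can the cost guarantee for $k$-vertex connectivity be brought close to 1 by giving up a little connectivity?

For the first question, we are given an undirected graph with non-negative edge costs, a set $T$ of *terminals*, a set $U$ of *unreliable* vertices, and an integer $k$. We seek a minimum-cost subgraph in which every two terminals are joined by $k$ paths that share no edge and no unreliable inner vertex. We assume that some terminal is reliable, and we write $q=|T\cap U|$. The case $q=0$ is a case of element connectivity.

We show that the integrality ratio is exactly $q+2$. For each fixed $q\ge1$, we also show that approximation within $q+1+\delta$ is NP-hard. In our instances the $q$ terminals are the only unreliable vertices, and $k$ grows with the instance. In particular, making just one vertex unreliable in Jain's problem has three effects:

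- the integrality ratio reaches 3;
- no 2-approximation algorithm exists, unless P = NP;
- a reduced LP can have a basic optimal solution with all values $O(1/n)$, where $n$ is the number of vertices and parallel edges are allowed.

Earlier lower bounds allow every vertex to fail. Kortsarz, Krauthgamer and Lee [12] proved strong hardness for general vertex connectivity requirements, and Chakraborty, Chuzhoy and Khanna [4] gave an integrality ratio polynomial in $k$. Closest to our setting, Liao, Chen, Laekhanukit and Zhang [14] proved $\Omega(|T|/\log|T|)$ hardness for the rooted problem unless NP = ZPP, and $\Omega(|T|)$ hardness under a planted clique hypothesis. These asymptotic bounds do not tell us when the factor 2 is first lost.

The second question has a positive answer for undirected edge connectivity. Hershkowitz, Klein and Zenklusen [9] use iterative rounding to find a $(k-O(1))$-edge connected spanning subgraph that costs no more than the best $k$-edge connected one. The constant was reduced in [13, 15]. The APX-hardness of vertex connectivity augmentation [12] does not exclude an analogue for vertex connectivity, because those instances become trivial when one unit of connectivity may be lost. We show that a loss of $\Omega(\sqrt k)$ is unavoidable unless P = NP, even if the cost may exceed the optimum by any fixed factor below $1+1/e$.

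Several ingredients are borrowed. Padding with zero-cost edges goes back to [12]. The prover systems and the set system behind our reductions are Feige's [6]. Khodaverdian, Weitz, Wu and Yosef [11] encoded prover systems by series-parallel graphs, in order to prove hardness when each demand is routed in a graph of its own. The new ingredients are two constructions. The first makes different demands see unrelated graphs inside one network, using only $q$ unreliable vertices. The second makes many separate violations add up in a single vertex cut.

Section 2 gives the relaxation and the known hardness results that we use. Section 3 contains the embedding theorem. Section 4 applies it to unreliable terminals, and Section 5 treats $k$-vertex connectivity.

## 2. The Setpair Relaxation and Prover Systems

### 2.1. The Relaxation

Let $G=(V,E)$. A *setpair* $W=(W_t,W_h)$ is a pair of disjoint vertex sets, and $\delta(W)$ is the set of edges between them. Its *boundary* is $V\setminus(W_t\cup W_h)$, and $p(W)$ is the size of the boundary. Call $W$ *relevant* if its boundary lies in $U$ and each of $W_t,W_h$ contains a terminal. The relaxation is

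$$\text{(LP)}\qquad \min\Big\{\sum_{e\in E}c_ex_e:\ x(\delta(W))+p(W)\ge k\ \text{ for all relevant } W,\quad 0\le x\le 1\Big\}.$$

By Menger's theorem, its integer solutions are the feasible subgraphs. The *integrality ratio* of a class of instances is the supremum of the integer optimum divided by the LP optimum.

Parallel edges are allowed in Sections 3 and 4. They can be removed by subdividing them with reliable non-terminals.

### 2.2. Tree Augmentation and Prover Systems

Throughout, "NP-hard to distinguish" refers to a polynomial-time reduction from SAT that maps satisfiable formulas to the YES case and all others to the NO case.

A *link* of a graph $K$ is a pair of its vertices. A set of links *augments* $K$ if every minimum edge cut of $K$ is crossed by one of them. Unweighted tree augmentation is APX-hard, in the following form.

**Theorem 2.1** ([12]). *There is a constant $\rho>1$ such that, given a tree $K$, a set of links $\Lambda$ and a positive integer $b\le|\Lambda|$, it is NP-hard to distinguish between*

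*(YES) some $b$ links of $\Lambda$ augment $K$, and*

*(NO) every subset of $\Lambda$ that augments $K$ has at least $\rho b$ links.* ∎

A *prover system* has $h$ provers, a set $\Omega$ of *queries* and a set $\Phi$ of *values*. Each prover has a partition of $\Omega$ into *cells*. Each cell has a list of $d$ *answers*, which are maps from the cell to $\Phi$. A *strategy* of a prover is a map $\Omega\to\Phi$ obtained by choosing one answer in each of that prover's cells. The next lemma is essentially due to Feige [6].

**Lemma 2.2.** *Fix $h\ge2$ and $\eta>0$. For prover systems in which $d$, $|\Phi|$ and the cell sizes are bounded by a constant depending on $h$ and $\eta$, it is NP-hard to distinguish between*

*(YES) one map is a strategy of every prover, and*

*(NO) strategies of two different provers always agree on at most $\eta|\Omega|$ queries.*

**Proof.** We use label cover. An instance is a bipartite graph with edge set $A$, a label set $\Sigma$, and maps $\pi_a:\Sigma\to\Sigma$ for $a\in A$. A labeling satisfies $a$ if $\pi_a$ maps the label of its left end to the label of its right end. It is NP-hard to distinguish whether all edges or at most an $\eta$ fraction can be satisfied, even with degrees and $|\Sigma|$ bounded in terms of $\eta$ [2, 6, 16].

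Put $\Omega=A^h$ and $\Phi=\Sigma^h$. The cell of prover $i$ that contains $(a_1,\dots,a_h)$ is determined by the left end of $a_i$ and the right ends of the other $a_j$. Each $(\sigma_1,\dots,\sigma_h)\in\Sigma^h$ gives the answer

$$(a_1,\dots,a_h)\mapsto(\sigma_1,\dots,\pi_{a_i}(\sigma_i),\dots,\sigma_h).$$

A labeling that satisfies all edges gives a common strategy.

Conversely, take strategies of provers $i\ne j$, and fix all coordinates of the query except $a_i$. The label $\sigma_i$ used by prover $i$ depends only on the left end of $a_i$. The label $\sigma_i$ used by prover $j$ depends only on its right end. This defines a labeling, which satisfies $a_i$ whenever the strategies agree. ∎

## 3. Embedding Several Networks in One Graph

A *two-pole network* is a loopless undirected graph with two distinguished vertices, its source and its sink. Let $N_0,\dots,N_q$ be two-pole networks with disjoint vertex sets and the same edge set $F$. The ends of an edge in different networks are unrelated. For $x\in[0,1]^F$, let $\mu_j(x)$ be the minimum capacity of a source–sink cut of $N_j$ under capacities $x$.

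A *frame* $(K,\Lambda)$ is either a tree with any set of links, or a cycle with one link parallel to each edge. Let $R$ be the vertex set of $K$. The main result of this section is the following.

**Theorem 3.1.** *Let $q\ge1$. Given a frame, networks $N_0,\dots,N_q$ and a positive integer $b\le|\Lambda|$, one can construct in polynomial time a graph and an integer $k$, with $U=\{z_1,\dots,z_q\}$ and $T=R\cup U$, such that the following holds. The edges consist of one copy of $F$ for each link, together with further **padding** edges. Let $x\in[0,1]^E$ equal 1 on the padding edges, and let $x^\lambda$ be its restriction to the copy for link $\lambda$. Then $x$ is feasible for (LP) if and only if*

*(i) for every minimum cut of $K$, the sum of $\mu_0(x^\lambda)$ over the links crossing it is at least 1, and*

*(ii) $\sum_{\lambda\in\Lambda}\mu_j(x^\lambda)\ge b$ for $j=1,\dots,q$.*

The idea is to represent each vertex of each network by two twins. When a cut separates the twins, a common neighbor pays the same on either side, so the twins have no influence on it. We arrange that the important cuts separate the twins of all networks but one.

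For each link $uv$ we build a *gadget* whose inner vertices are new and reliable.

- Each $e\in F$ becomes an edge between two new vertices, its *ports*. For each $i$, assign one port of $e$ to each end of $e$ in $N_i$.
- Each vertex $w$ of each $N_i$ gives two *twins* $w^+$ and $w^-$. Every port assigned to $w$ is joined to both twins by a padding edge.
- Each twin has a *bias* $(\beta_0,\dots,\beta_q)$. Let $w$ be a vertex of $N_i$. For $j\ne i$, we put $\beta_j=1$ at $w^+$ and $\beta_j=-1$ at $w^-$. At both twins, $\beta_i$ is $1$ if $w$ is the source, $-1$ if $w$ is the sink, and $0$ otherwise.
- Put $M=|F|$. A twin with bias $\beta$ has $(1+\beta_0)M$ padding edges to $u$, $(1-\beta_0)M$ to $v$, and $2(1-\beta_j)M$ to $z_j$ for each $j\ge1$. Call these its *bias edges*.

We view a setpair as a coloring in which $W_t$ is red, $W_h$ is blue, and the boundary is deleted. The *weight* of a coloring is the total $x$-value of the red–blue edges.

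In *mode* $0$, the vertex $u$ is red, $v$ is blue, and $U$ is deleted. In *mode* $j\ge1$, both $u$ and $v$ are red, $z_j$ is blue, and the rest of $U$ is deleted.

**Lemma 3.2.** *In mode $j\in\{0,\dots,q\}$, the least weight of the gadget of $\lambda$, over all colorings of its inner vertices, is $C_j+\mu_j(x^\lambda)$. Here $C_j$ is a polynomial-time computable integer that does not depend on $x$ or $\lambda$.*

**Proof.** In mode $j$, the bias edges of a twin weigh $2M\beta_j$ more when it is blue than when it is red. A twin has at most $M$ other edges. Hence, in a coloring of least weight, twins with $\beta_j=1$ are red and twins with $\beta_j=-1$ are blue. Consider only such colorings.

The bias edges now have a fixed total weight. For $i\ne j$, the twins of every vertex of $N_i$ have opposite colors, so exactly one of the two edges from each port to the twins of $N_i$ is red–blue. Let $C_j$ be the sum of these fixed contributions.

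For every vertex $w$ of $N_j$, recolor $w^-$ and all ports assigned to $w$ with the color of $w^+$. The fixed contributions do not change, because $w^-$ changes color only if its $\beta_j$ is 0. Afterwards, no edge from a port to a twin of $N_j$ is red–blue. A port that changed color previously had a red–blue edge to $w^+$. This saving of 1 pays for any increase on the port's edge in $F$. So the weight does not increase.

The resulting colorings correspond exactly to the source–sink cuts of $N_j$. The weight of each is $C_j$ plus the capacity of its cut. ∎

**Proof of Theorem 3.1.** Take $R$, $U$ and all the gadgets. Fix $s\in R$, and add the following padding edges.

- Join each $z_j$ to every other terminal by one edge.
- Add $P_j=k-b-(q-1)-|R|-|\Lambda|C_j$ further edges between $s$ and $z_j$.
- Add $D_e$ parallel copies of each edge $e$ of $K$. If $K$ is a tree, then $D_e=k-1-q-n_eC_0$, where $n_e$ links cross the cut defined by $e$. If $K$ is a cycle, then $D_e=(k-1-q)/2-C_0$.

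Choose $k$ so that $k-1-q$ is even, every $P_j\ge0$, and every $D_e$ is at least $k/2$ for a tree or $k/4$ for a cycle. A polynomially bounded $k$ suffices.

Call $x(\delta(W))+p(W)$ the *value* of a relevant setpair $W$. By symmetry we may assume that $s$ is red. Let $t$ be a blue terminal, chosen in $R$ if possible. Any colored $z_j\ne t$ is adjacent to both $s$ and $t$, so it has a red–blue padding edge. Deleting it therefore does not increase the value. Thus we may assume that the boundary is $U\setminus\{t\}$. We have two cases.

(a) $t\in R$.

The coloring induces a cut of $K$. The gadget of a link that does not cross this cut has least weight 0. The gadget of a crossing link is in mode 0, up to exchanging the colors. If the cut of $K$ is minimum, then Lemma 3.2 and the choice of $D_e$ show that the least value is $k-1+\sum\mu_0(x^\lambda)$, summed over the crossing links. Any other cut has at least two tree edges or at least four cycle edges, so its value is at least $k$. Hence the constraints in this case are equivalent to (i).

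(b) $t=z_j$, and all of $R$ is red.

Every gadget is in mode $j$, so the least value is

$$(q-1)+|R|+P_j+\sum_{\lambda\in\Lambda}\big(C_j+\mu_j(x^\lambda)\big)=k-b+\sum_{\lambda\in\Lambda}\mu_j(x^\lambda).$$

Hence the constraints in this case are equivalent to (ii). ∎

## 4. Lower Bounds for Element Connectivity with Unreliable Terminals

This section proves the following result.

**Theorem 4.1.** *Fix $q\ge1$. Consider the undirected instances with $q$ unreliable terminals and at least one reliable terminal, where the uniform requirement $k$ is part of the input.*

*(a) The integrality ratio of (LP) is exactly $q+2$, and there is a polynomial-time $(q+2)$-approximation algorithm.*

*(b) Approximation within $q+1+\delta$ is NP-hard, where $\delta>0$ is an absolute constant.*

*Both lower bounds hold when every non-terminal is reliable.*

Both lower bounds use networks whose paths have little in common. Here a *path* of a network is a simple source–sink path. Call $N_0,\dots,N_q$ *$(m,\eta)$-separated* if every path has $m$ edges, and paths of two different networks always share at most $\eta m$ edges.

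Given networks, a frame and $b$, we define the *associated instance* as follows. Put one new common edge $e_0$ in series with each network, and apply Theorem 3.1. The padding edges and the copies of $e_0$ cost 0, and all other edges cost 1.

**Lemma 4.2.** *Suppose that the networks are $(m,\eta)$-separated with $q\eta\le2$, and that at least $\tau$ links of $\Lambda$ are needed to augment $K$. Then every integer solution of the associated instance costs at least $(\tau+qb)(1-q\eta/2)\,m$.*

**Proof.** We may assume that the solution $x$ contains all edges of cost 0. Because of $e_0$, each $\mu_j(x^\lambda)$ is 0 or 1. Let $r_\lambda$ be the number of indices $j$ with $\mu_j(x^\lambda)=1$. By Theorem 3.1, $\sum_\lambda r_\lambda\ge\tau+qb$.

The edges chosen in the copy for $\lambda$ contain paths of $r_\lambda$ different networks. Since $r_\lambda\le q+1$, these edges cost at least

$$r_\lambda m-\binom{r_\lambda}{2}\eta m\ \ge\ r_\lambda(1-q\eta/2)\,m.$$

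Summing over $\lambda$ proves the lemma. ∎

The next lemma follows the series-parallel encoding of [11].

**Lemma 4.3.** *Fix $q\ge1$ and $\eta>0$. Given $N_0,\dots,N_q$ and $m$, it is NP-hard to distinguish between*

*(YES) some set of $m$ edges is a path of every network, and*

*(NO) the networks are $(m,\eta)$-separated.*

**Proof.** Take a system from Lemma 2.2 with provers $0,\dots,q$, and put $m=|\Omega|$. An edge of $F$ is a tuple $(\omega,\alpha_0,\dots,\alpha_q)$. Here $\omega$ is a query, $\alpha_i$ is an entry in the answer list of prover $i$'s cell containing $\omega$, and $\alpha_0(\omega)=\dots=\alpha_q(\omega)$. Build $N_i$ by four nested compositions:

1. Put the cells of prover $i$ in series.
2. Within a cell, put its answers $\alpha$ in parallel.
3. Within an answer, put the queries $\omega$ of the cell in series.
4. Within a query, put the edges $(\omega,\alpha_0,\dots,\alpha_q)$ with $\alpha_i=\alpha$ in parallel.

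An empty parallel composition consists of two non-adjacent poles. Every edge of $F$ occurs exactly once in $N_i$.

A path of $N_i$ determines a strategy of prover $i$ and has one edge for each query. If paths of two networks share their edge for $\omega$, then the two strategies agree at $\omega$. This gives the NO case. In the YES case, the answers that make up the common strategy determine one edge for each query, and these edges form a path of every network. ∎

**Proof of Theorem 4.1.** We begin with the upper bound. Let $x$ be an optimal solution of (LP), with cost $c(x)$, and let $s$ be a reliable terminal.

The requirements between reliable terminals form an element connectivity problem, and $x$ is feasible for its relaxation. Iterative rounding meets these requirements in polynomial time at cost at most $2c(x)$; see [5, Section 5] or [7].

Let $z$ be an unreliable terminal. By the max-flow min-cut theorem, $x$ supports an $s$–$z$ flow of value $k$ that respects unit capacities at the other unreliable vertices. An integral minimum-cost flow therefore gives $k$ suitable $s$–$z$ paths of total cost at most $c(x)$.

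The union of these $q+1$ subgraphs costs at most $(q+2)c(x)$. It is feasible, because every relevant setpair separates $s$ from another terminal.

For the lower bound in (a), take a prime $m>q$ and let $F=\mathbb F_m^2$. Let $N_j$ consist of $m$ internally disjoint paths whose edge sets are the lines of slope $j$. Lines of different slopes meet in one point, so the networks are $(m,1/m)$-separated. Let the frame be a cycle of length $2b$, where $b\ge2$. Augmenting it takes $2b-1$ links.

In the associated instance, give value $1/(2m)$ to each edge of cost 1, and value 1 to every other edge. Then $\mu_j(x^\lambda)=\frac12$ for all $j$ and $\lambda$. By Theorem 3.1 this vector is feasible, and it costs $bm$. By Lemma 4.2, the ratio for this instance is at least

$$\Big(q+2-\frac1b\Big)\Big(1-\frac q{2m}\Big).$$

Letting $b$ and $m$ grow proves (a).

For (b), apply the reductions of Theorem 2.1 and Lemma 4.3 to the same formula, and form the associated instance. If the formula is satisfiable, choose $b$ links that augment $K$, and take the common path in each of their copies of $F$. With the edges of cost 0, this is a feasible solution of cost $bm$. Otherwise, by Lemma 4.2, every solution costs at least $(q+\rho)(1-q\eta/2)\,bm$.

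Put $\delta=(\rho-1)/2$, and choose $\eta$ so that $(q+\rho)(1-q\eta/2)>q+1+\delta$. Feasibility can be tested in polynomial time, so a $(q+1+\delta)$-approximation algorithm would decide SAT. ∎

The structural result behind the factor 2, namely [5, Theorem 5.5], fails by much more.

**Theorem 4.4.** *For every $L\ge2$ there is a multigraph instance with $8L+11$ vertices, three terminals and one unreliable vertex that has the following property. Once the edges of cost 0 are selected, the reduced LP has a unique optimal solution, and every remaining edge has value $1/L$ in it.*

**Proof.** Let $F=\{e_i,f_i:i\in\mathbb Z_L\}$. Let $N_0$ consist of the parallel paths $\{e_i,f_i\}$, and $N_1$ of the parallel paths $\{f_i,e_{i+1}\}$. Apply Theorem 3.1 with $q=b=1$ to the tree with one edge and one link. There are $4L$ ports, $4L+8$ twins and three terminals. Give cost 1 to the edges of $F$ and cost 0 to the padding edges. The reduced constraints are

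$$\sum_i\min\{x_{e_i},x_{f_i}\}\ge1,\qquad \sum_i\min\{x_{f_i},x_{e_{i+1}}\}\ge1.$$

They imply $x(F)\ge2$. Equality forces $x_{e_i}=x_{f_i}=x_{e_{i+1}}$ for all $i$, so it holds exactly when every value is $1/L$. ∎

**Remarks.** Suppose that the pairwise requirements are arbitrary, and that $r$ of the pairs with a positive requirement have an unreliable end. The same proof shows that the integrality ratio is exactly $r+2$. The algorithm uses one flow for each such pair, and our example needs only the pairs inside $R$ and the pairs $\{s,z_j\}$.

If a single unreliable terminal $z$ has arbitrary requirements to many terminals, then the ratio is at least 3. It is at most 4, since the pairs containing $z$ and the pairs avoiding $z$ each form an element connectivity problem. We have not determined its value.

## 5. A Lower Bound for the k-Vertex Connectivity Problem

This section proves that a small loss of connectivity does not make near-optimal cost attainable.

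**Theorem 5.1.** *For every $\epsilon>0$ there are $\gamma>0$ and $k_0$ such that the following holds for each fixed $k\ge k_0$, both for graphs and for digraphs. Given a simple graph with costs in $\{0,1\}$ and an integer $b$, it is NP-hard to distinguish between*

*(YES) some $k$-vertex connected spanning subgraph costs at most $b$, and*

*(NO) every spanning subgraph of vertex connectivity at least $k-\gamma\sqrt k$ costs at least $(1+1/e-\epsilon)b$.*

We start from a form of Feige's theorem on maximum coverage [6]. A *grouped set system* has $N$ points and a collection of *groups*. Each group is a non-empty family of pairwise disjoint, non-empty sets of points, all of the same size. These sizes, one for each group, sum to $N$. The system is *$c$-bounded* if the sets of each group have total size at most $c$ and each point lies in at most $c$ sets. A *selection* picks one set from each group. We include a proof because we need the disjointness within groups.

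**Lemma 5.2.** *For every $\epsilon>0$ there is a $c$ such that, for $c$-bounded grouped set systems, it is NP-hard to distinguish between*

*(YES) some selection partitions the points, and*

*(NO) every selection leaves at least $(1/e-\epsilon/2)N$ points uncovered.*

**Proof.** Take a prover system from Lemma 2.2, and number the answers of each cell by $\mathbb Z_d$. The points are the triples $(\omega,\tau,y)$ with $\omega\in\Omega$, $\tau\in\mathbb Z_d$ and $y:\Phi\to\{1,\dots,h\}$.

There is a group for each prover $i$, each cell $Z$ of $i$, and each $t\in\mathbb Z_d$. For the $r$-th answer $\alpha_r$ of $Z$, this group contains the set

$$\{(\omega,t+r,y):\ \omega\in Z,\ y(\alpha_r(\omega))=i\}.$$

We say that this set lies in *layer* $t+r$. The sets of a group lie in different layers, so they are disjoint. Each has size $|Z|h^{|\Phi|-1}$, and these sizes sum to $d|\Omega|h^{|\Phi|}=N$. The system is $c$-bounded for some $c=c(h,\eta)$.

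In the YES case, select in every group the answer used by the common strategy $\varphi$. The point $(\omega,\tau,y)$ is then covered exactly once, by a set of prover $y(\varphi(\omega))$.

In the NO case, take any selection. Let $L(\omega,\tau)$ count the selected sets in layer $\tau$ whose cell contains $\omega$. Its average over all pairs $(\omega,\tau)$ is $h$. Call $(\omega,\tau)$ a *clash* if two of these sets belong to different provers and their answers agree at $\omega$. If $(\omega,\tau)$ is not a clash, then at least a $(1-1/h)^{L(\omega,\tau)}$ fraction of the points $(\omega,\tau,y)$ is uncovered.

To bound the number of clashes, fix $\theta>0$. At most a $\theta$ fraction of the pairs have $L>h/\theta$. In each layer, let each prover choose in each cell a uniformly random selected answer, or any answer if none is selected. At a clash with $L\le h/\theta$, some two provers then agree with probability at least $(\theta/h)^2$. But in each layer, some two provers agree on at most an $h^2\eta$ fraction of the queries. So the fraction of clashes is at most $\theta+h^4\eta/\theta^2$.

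By convexity, the uncovered fraction of all points is at least

$$(1-1/h)^h-\theta-h^4\eta/\theta^2.$$

Choose $h$ large, then $\theta$ small, and then $\eta$ small. ∎

Given such a system, let $k\ge k_0=2c+2$, and put $\ell=\lfloor\sqrt{k/(2c+2)}\rfloor$. We describe the undirected graph first. It encodes $\ell^2$ copies of the system, indexed by $(i,j)\in\{1,\dots,\ell\}^2$. Copies of a group are collected by rows, and copies of a point by columns. All edges cost 0 unless stated otherwise.

- For each point $a$ and each $j$, there is a *point clique* $Q(a,j)$ on the $\ell$ vertices $(a,i,j)$.
- For each group $g$ and each copy $(i,j)$, there is a *start vertex* $(g,i,j)$.
- For each set $S=\{a_1,\dots,a_m\}$ of $g$ and each copy $(i,j)$, there are new *blocks* $B_1,\dots,B_{m-1}$ of $\ell$ vertices each. The block $B_r$ is completely joined to $Q(a_r,j)$.
- The same set has $m$ edges $e_1,\dots,e_m$ of cost 1 in copy $(i,j)$. The edge $e_r$ ends at $(a_r,i,j)$. It begins at the start vertex $(g,i,j)$ if $r=1$, and at one chosen vertex of $B_{r-1}$ otherwise.
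- For each $g$ and $i$, the start vertices and blocks of $g$ in the copies $(i,1),\dots,(i,\ell)$ together form a *group clique* $A(g,i)$.

Since the sets of $g$ are disjoint, different edges of cost 1 that begin in $A(g,i)$ end in different point cliques.

For a point clique $Q$, let $B(Q)$ be the union of the blocks joined to it. Join each group clique $A$ completely to a new set $X(A)$, and each point clique $Q$ completely to a new set $X(Q)$, where

$$|X(A)|=k-|A|,\qquad |X(Q)|=k-\ell-|B(Q)|.$$

Both $|A|$ and $\ell+|B(Q)|$ are at most $(c+1)\ell^2\le k/2$. So the sets $X(\cdot)$ are pairwise disjoint and have size at least $k/2$. Finally, make their union $C$ a clique. Note that $|C|\ge k$. Put $b=\ell^2N$.

In the next two lemmas, $\Gamma(Y)$ denotes the set of neighbors of $Y$ outside $Y$ in the subgraph under discussion.

**Lemma 5.3.** *If some selection partitions the points, then there is a $k$-vertex connected spanning subgraph of cost $b$.*

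**Proof.** Take all edges of cost 0, and the edges of the selected sets in every copy. The cost is $b$. Suppose that deleting fewer than $k$ vertices disconnects this subgraph. Since $C$ is a clique, some component $Y$ avoids $C$, and $|\Gamma(Y)|<k$. Then $\Gamma(Y)$ cannot contain two of the sets $X(\cdot)$, so $Y$ lies in one point clique or one group clique.

(a) $Y\subseteq Q=Q(a,j)$.

Each vertex of $Y$ has a selected edge of cost 1. These edges begin in different group cliques, because their indices $i$ differ. None begins in $B(Q)$. Hence

$$|\Gamma(Y)|\ge|X(Q)|+|B(Q)|+(\ell-|Y|)+|Y|=k.$$

(b) $Y\subseteq A=A(g,i)$.

We match all of $A$ into the point cliques. For an unselected set, match each block to its point clique. For the selected set, in each copy $(i,j)$, use $e_1,\dots,e_m$, and match the other $\ell-1$ vertices of each $B_r$ to $Q(a_r,j)\setminus\{(a_r,i,j)\}$. The point cliques involved are all different, so this is a matching. Hence

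$$|\Gamma(Y)|\ge|X(A)|+(|A|-|Y|)+|Y|=k.$$

Both cases contradict $|\Gamma(Y)|<k$. ∎

Let $H$ be a spanning subgraph that contains all edges of cost 0. Say that $(a,i,j)$ *fails* if it has no edge of cost 1 in $H$. Say that $(g,i,j)$ *fails* if no set of $g$ has all its edges of copy $(i,j)$ in $H$. The next lemma shows that the failures within one clique add up.

**Lemma 5.4.** *If a point clique or a group clique has $t\ge1$ failing vertices, then $H$ has a vertex cut of size $k-t$.*

**Proof.** For a point clique $Q$, let $Y$ be its set of failing vertices. Then $\Gamma(Y)=X(Q)\cup B(Q)\cup(Q\setminus Y)$, which has size $k-t$.

For a group clique $A=A(g,i)$, put its failing start vertices into $Y$. For each such vertex $(g,i,j)$ and each set of $g$, let $e_r$ be the first edge of that set in copy $(i,j)$ that is missing from $H$, and add $B_1,\dots,B_{r-1}$ to $Y$.

Every edge of cost 1 in $H$ that begins in $Y$ ends in the point clique of a block contained in $Y$. These point cliques have $|Y|-t$ vertices in total. Therefore

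$$|\Gamma(Y)|=|X(A)|+(|A|-|Y|)+(|Y|-t)=k-t.$$

In both cases, $\Gamma(Y)$ separates $Y$ from the other sets $X(\cdot)$. ∎

**Proof of Theorem 5.1.** Lemma 5.3 gives the YES case. In the NO case, let $H$ have vertex connectivity at least $k-\Delta$, where $\Delta=\gamma\sqrt k$. We may assume that $H$ contains all edges of cost 0. There are $N\ell$ point cliques and at most $N\ell$ group cliques. By Lemma 5.4, each has at most $\Delta$ failing vertices.

Consider a copy in which $t_1$ start vertices and $t_2$ point vertices fail. From each group, select a set whose edges in this copy are all in $H$, or any set if the start vertex fails. The selected sets account for at least $N-ct_1$ edges of $H$. They leave at least $(1/e-\epsilon/2)N$ points uncovered, and all but at most $t_2$ of these points account for a further edge each. Summing over the copies, $H$ costs at least

$$\Big(1+\frac1e-\frac\epsilon2\Big)\ell^2N-(c+1)N\ell\Delta=\Big(1+\frac1e-\frac\epsilon2-\frac{(c+1)\Delta}{\ell}\Big)b.$$

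Since $\ell\ge\frac12\sqrt{k/(2c+2)}$, the choice $\gamma=\epsilon/\big(4(c+1)\sqrt{2c+2}\big)$ proves the theorem for undirected graphs.

For digraphs, replace each edge of cost 0 by two opposite arcs, and direct each edge of cost 1 toward its point clique. Add all missing arcs from $C$ to the group cliques and from the point cliques to $C$, at cost 0. Lemma 5.4 remains valid, with out-neighbors for group cliques and in-neighbors for point cliques.

For Lemma 5.3, suppose that deleting fewer than $k$ vertices destroys strong connectivity. Then some non-empty set $Y$ that avoids $C$ has fewer than $k$ out-neighbors or fewer than $k$ in-neighbors. Recall that $|C|\ge k$ and that each $X(\cdot)$ has size at least $k/2$. So in the first case $Y$ lies in one group clique, and in the second case it lies in one point clique. The counts in (b) and (a), respectively, give a contradiction. ∎

We do not know whether $\sqrt k$ is the right order of loss. The construction stops there because a group clique that collects $\ell$ failures must be adjacent to order $\ell$ different point cliques, each of size $\ell$.
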